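# When Random Guesses Can Replace Predictions in the Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear time-varying (LTV) system may be easy to stabilize in hindsight and yet defeat every deterministic online controller. The usual remedy is to assume predictions of the future system matrices. We determine exactly for which parameter sets this assumption can be removed. If the system switches among finitely many modes, a randomized controller that never observes the mode stabilizes, in probability, every sequence that is stabilizable in hindsight, at essentially the same decay rate. For a general compact parameter set, this holds for all systems if and only if every Cartesian power of the set has zero logarithmic capacity. Similarly, worst-case stability is always possible with arbitrarily few bits of forecast per step if and only if every power has Hausdorff dimension zero. Finally, for arbitrary switching among finitely many modes, we show that stabilizability is equivalent to a Hautus test on periodic sequences.

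## 1 Introduction

Many physical systems change while they are being controlled. Generators join and leave a power grid, actuators fail, and network links drop. LTV models describe these changes, and their control is well understood when the whole sequence of system matrices is available in advance. In practice it rarely is.

Qu et al. (2021) study the online setting, in which the controller sees $(A_t,B_t)$ only at time $t$. Their COCO-LQ algorithm is stabilizing when a covariance-constrained program is feasible, for example when $B_t$ has full row rank. For underactuated systems, they show that every *deterministic* online controller can be driven unstable. They recover stability by assuming $H$-step controllability and an $H$-step window of predictions.

Their counterexample leaves open whether the controller really lacks information or is merely predictable. This leads to the question we study:

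*When does stabilizing an LTV system require knowledge of its future?*

**Contributions.** The answer depends on the size of the set $\Theta$ in which the time-varying parameters lie.

- If all powers of $\Theta$ have zero logarithmic capacity, as they do for finite $\Theta$, no information about the parameters is needed. Predictive control with randomly guessed forecasts matches the decay rate of gains chosen in hindsight (Theorem 1). We assume no controllability, dwell time or common Lyapunov function.
- If all powers of $\Theta$ have Hausdorff dimension zero, a forecast of arbitrarily small bit rate gives worst-case input-to-state stability (Theorem 2).
- Both conditions are necessary, even for uniformly controllable single-input systems (Theorem 3).
- For arbitrary switching in a finite $\Theta$, the optimal decay rate is determined by the uncontrollable eigenvalues of periodic sequences (Theorem 4).

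The main technical step is to show that, on most time scales, one accurate short forecast can undo all control errors made during a much longer period.

**Related work.** Our results connect three lines of research.

*Online control of LTV systems.* Existing guarantees use predictions together with uniform controllability (Qu et al., 2021; Lin et al., 2021), given stabilizing gains (Gradu et al., 2020), or slow or infrequent changes (Yu et al., 2023). We need only that stabilizing gains exist.

*Switched systems.* Deterministic stabilizability has been studied through path-dependent matrix inequalities, with and without look-ahead (Lee and Dullerud, 2006; Essick et al., 2014). Recent work shows that memory does not help deterministic controllers (Alves Lima et al., 2026) and characterizes fixed-time stabilization (Picchiotti et al., 2026). Without look-ahead, deterministic stabilizability is strictly stronger than stabilizability in hindsight; see Example 1. Jungers et al. (2018) use periodic sequences to decide structural properties under data losses. Theorem 4 extends the formula of Berger and Wang (1992), for finite families, to systems with inputs.

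*Information limits.* The closest earlier idea is the control capacity of Ranade and Sahai (2019), for scalar systems with i.i.d. actuation gains. There, betting on an atom of the gain distribution gives unbounded logarithmic contraction. Data-rate theorems (Nair and Evans, 2004) concern information about the state, whereas ours concern information about the dynamics. Mikkelsen (2016) shows that randomization and sublinear advice are equally powerful for many online problems; here their thresholds differ. Our guess distributions adapt a construction of Evans (1936), and our lower bounds use the projection argument of Kaufman (1968).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log^+=\max(\log,0)$. The letter $C$ denotes constants that may change between lines. They do not depend on time, the initial state, the disturbances or the parameter sequence.

## 2 Model & Background

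Let $\Theta\subset\mathbb R^m$ be nonempty and compact. Let $A:\Theta\to\mathbb R^{d\times d}$ and $B:\Theta\to\mathbb R^{d\times p}$ be known Lipschitz maps, with norms at most $a\ge1$. We consider

$$x_{t+1}=A(\theta_t)x_t+B(\theta_t)u_t+w_t,\qquad t\ge0 .$$

The sequence $(\theta_t)$ is the *schedule*. The schedule and the disturbances may be chosen with full knowledge of the control algorithm, but not of its random draws. The controller observes the state.

For a window $\vartheta=(\theta_t,\dots,\theta_{t+\ell-1})$, write $A_k=A(\theta_k)$, $B_k=B(\theta_k)$, and

$$\tilde A(\vartheta)=A_{t+\ell-1}\cdots A_t,\qquad \tilde B(\vartheta)=[B_{t+\ell-1},\ A_{t+\ell-1}B_{t+\ell-2},\ \dots,\ A_{t+\ell-1}\cdots A_{t+1}B_t].$$

Without noise, a stacked input $u$ moves $x$ to $F(\vartheta,x,u):=\tilde A(\vartheta)x+\tilde B(\vartheta)u$.

**Stability.** We use input-to-state stability (ISS) and its probabilistic version.

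**Definition 1.** A controller is *ISS* on a set of schedules if there are $\beta_1\in\mathcal{KL}$ and $\beta_2\in\mathcal K_\infty$ such that

$$\|x_t\|\le\beta_1(\|x_0\|,t)+\beta_2(\sup\nolimits_k\|w_k\|)$$

for all these schedules and all $x_0$, $(w_k)$ and $t$. It is *ISS in probability* if, for every $\gamma<1$, there are such functions for which the inequality holds at each $t$ with probability at least $\gamma$.

**Benchmark.** We compare with gains chosen after seeing the whole schedule.

**Definition 2.** Let $\kappa\ge1$ and $0<\rho<1$. A schedule is *$(\kappa,\rho)$-stabilizable* if there are gains with $\|K_t\|\le\kappa$ such that

$$\|(A_{t-1}+B_{t-1}K_{t-1})\cdots(A_{t_0}+B_{t_0}K_{t_0})\|\le\kappa\rho^{t-t_0}\qquad\text{for all }t\ge t_0.$$

This covers sequentially strongly stable gains of bounded norm. It also covers uniformly controllable schedules (Anderson and Moore, 1981).

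**Forecasts.** A *forecast of rate $R$* is a bit string written by someone who knows the schedule. By time $t$ the controller may read its first $Rt+C$ bits.

**Small parameter sets.** A compact set $X$ has *zero logarithmic capacity* if

$$\iint\log^+\frac1{\|x-y\|}\,d\mu(x)\,d\mu(y)=\infty$$

for every probability measure $\mu$ on $X$.

**Definition 3.** The set $\Theta$ is *thin* if $\Theta^\ell$ has zero logarithmic capacity for every $\ell$. It is *null* if $\Theta^\ell$ has Hausdorff dimension zero for every $\ell$.

Finite and countable compact sets are thin, since every probability measure on their powers has an atom. Intervals are neither thin nor null. Frostman's lemma states that a compact set of positive Hausdorff dimension carries a probability measure with $\iint\|x-y\|^{-\alpha}d\mu\,d\mu<\infty$ for some $\alpha\in(0,1)$ (Mattila, 1995, Chapter 8). Hence thin sets are null. The converse fails. A Cantor set with $2^j$ intervals of length $4^{-2^j}$ at stage $j$ is null, but the natural measure on its square has finite logarithmic energy.

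## 3 A Naive Approach

The simplest substitute for a prediction is a uniformly random guess. The following example, modeled on the counterexample of Qu et al. (2021), shows what a guess can achieve.

**Example 1.** Let $\Theta=\{-1,1\}$ and $M>1$. The state $(z,y,y')$ follows

$$y_{t+1}=z_t,\qquad y'_{t+1}=u_t,\qquad z_{t+1}=M(y'_t+\theta_ty_t).$$

Thus $z_{t+2}=M(u_t+\theta_{t+1}z_t)$, and knowledge of $\theta_{t+1}$ allows deadbeat control. Against a deterministic online controller, one sign of $\theta_{t+1}$ gives $|z_{t+2}|\ge M|z_t|$, so some schedule causes divergence.

Now play $u_t=-\hat\theta z_t$ with a fresh random sign $\hat\theta$. On every schedule,

$$\mathbb E|z_{t+2}|^s=\tfrac12(2M)^s\,\mathbb E|z_t|^s .$$

Moments of order $s<1/\log_2(2M)$ therefore decay exponentially. No online controller improves this range against i.i.d. signs, because $|u+z|^s+|u-z|^s\ge|2z|^s$ for $s\le1$.

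The example shows that a general theorem can control only a small, system-dependent moment. It also shows that the schedule must not react to the random draws.

The argument relies on a correct guess erasing the state. For a system that is only stabilizable, Definition 2 promises that a correct guess of length $\ell$ contracts the state by $\kappa\rho^\ell$. That happens with probability $|\Theta|^{-\ell}$, and every wrong guess may expand the state. A different argument is needed.

## 4 Main Result

We present the controller in Section 4.1 and its guarantees in Section 4.2. Section 4.3 shows that our conditions are necessary. Sections 4.4 and 4.5 treat arbitrary switching and model error. The longer proofs are in the Appendix.

### 4.1 Guessed-Forecast Model Predictive Control (GF-MPC)

GF-MPC works on $J$ widely separated time scales, called *levels*. Its parameters are chosen in Appendix A.1.

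> **Algorithm 1: GF-MPC**
>
> **Parameters:** an epoch length $n$. For each level $j\le J$: a window length $\ell_j$, a gain limit $G_j$, a round length $h_j\ge\ell_j$, a block length $L_j=N_jh_j$, and a distribution $\pi_j$ on $\Theta^{\ell_j}$.
>
> **For** each epoch of $n$ steps:
>
> 1. Draw a level $j\in\{1,\dots,J\}$ and an offset $o\in\{0,\dots,h_j-1\}$ uniformly. Play $u=0$ for $o$ steps.
> 2. While a whole block fits in the epoch, run $N_j$ rounds of the following form.
>    - Play $u=0$ for $h_j-\ell_j$ steps, and observe the state $x$.
>    - Draw a fresh guess $\hat\vartheta\sim\pi_j$.
>    - Over the next $\ell_j$ steps, play the least-norm solution of
>
>    $$\min_u\ \|F(\hat\vartheta,x,u)\|\quad\text{subject to}\quad\|u\|\le G_j\|x\|.$$
> 3. Play $u=0$ until the epoch ends.

The algorithm never uses past, present or future values of $\theta_t$.

### 4.2 Stability

Our main result says that random guesses match hindsight.

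**Theorem 1.** *Let $\Theta$ be thin, $\kappa\ge1$ and $0<\rho<\lambda<1$. There are parameters for GF-MPC and constants $s\in(0,1]$ and $C$ such that, on every $(\kappa,\rho)$-stabilizable schedule,*

$$\mathbb E\|x_t\|^s\le C\Big(\lambda^{st}\|x_0\|^s+\sum_{k<t}\lambda^{s(t-k)}\|w_k\|^s\Big).$$

*In particular, GF-MPC is ISS in probability on these schedules. If $w=0$, then $\limsup_t\|x_t\|^{1/t}\le\lambda$ almost surely.*

A very small amount of information upgrades this to a worst-case bound.

**Theorem 2.** *Let $\Theta$ be null, $\kappa\ge1$, $0<\rho<\lambda<1$ and $R>0$. The random draws of GF-MPC can be replaced by a forecast of rate $R$ so that, on every $(\kappa,\rho)$-stabilizable schedule,*

$$\|x_t\|\le C\Big(\lambda^{t}\|x_0\|+\sum_{k<t}\lambda^{t-k}\|w_k\|\Big).$$

*The forecaster needs the schedule only up to the end of the current epoch. It needs neither the state nor the disturbances.*

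Theorem 2 also gives a finite average quadratic cost under Gaussian noise.

Both proofs rest on one observation. Suppose the inputs in the last $\ell$ steps before time $\tau$ reach the same subspace as those in the last $L\gg\ell$ steps. Then any error caused by the earlier inputs can be cancelled in the last $\ell$ steps. A correct guess does as well as if every earlier input in the long window had been chosen in hindsight.

To make this uniform, we use numerical ranks with tolerances $\delta_1\ge\dots\ge\delta_{J+1}>0$ and windows $\ell_1\le\dots\le\ell_{J+1}$.

**Definition 4.** Let $r_j(\tau)$ be the number of singular values at least $\delta_j$ of $\tilde B$ on the time window $[\max(0,\tau-\ell_j),\tau)$. Time $\tau$ is *good* for level $j$ if $r_j(\tau)=r_{j+1}(\tau)$, and *bad* otherwise.

**Lemma 1.** *On any schedule, each time is bad for at most $d$ levels.*

*Proof.* Lengthening the window adds columns to $\tilde B$, which cannot decrease its singular values. So $r_j(\tau)$ is nondecreasing in $j$, and it takes values in $\{0,\dots,d\}$. ∎

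Thus a random level makes any given time good with probability at least $1-d/J$. At good times, the accumulated error is multiplied by a constant times the error of the guess. Zero capacity lets us make the expected logarithm of this factor negative, however large the constant is. Appendix A gives the details.

### 4.3 Necessity and the Role of Predictions

Neither condition on $\Theta$ can be weakened. This remains so if the controller is given any fixed number of exact predictions.

**Theorem 3.** *Fix an integer $H\ge0$ and a rate $R>0$. In each case below there is a single-input system, with $A$ affine and $B$ constant, that has the stated property. Moreover, for some $\sigma>0$ and $\kappa$, every window of length $d$ satisfies $\tilde B\tilde B^\top\succeq\sigma I$, and every schedule is $(\kappa,\frac12)$-stabilizable. We take $w=0$ and a fixed unit vector $x_0$.*

*(a) Suppose $\Theta$ is not thin. For every randomized controller that knows $\theta_0,\dots,\theta_{t+H}$ at time $t$, there is a schedule on which $\mathbb P(\|x_t\|\ge2^t)\ge\frac12$ for infinitely many $t$.*

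*(b) Suppose $\Theta$ is not null. For every deterministic controller that knows these parameters and reads a forecast of rate $R$, there is a schedule on which $\|x_t\|\ge2^t$ for infinitely many $t$, whatever bits are sent.*

The proof is in Appendix B. Together, Theorems 1–3 give two exact thresholds. Randomness replaces predictions for all Lipschitz systems over $\Theta$ if and only if $\Theta$ is thin. Forecasts of arbitrarily small rate do so if and only if $\Theta$ is null.

### 4.4 Arbitrary Switching

For finite $\Theta$, we can also determine when *all* schedules are stabilizable. For a window $\vartheta$, let $\zeta(\vartheta)$ be the largest modulus of a complex number $z$ that fails the Hautus test, that is,

$$\operatorname{rank}\,[zI-\tilde A(\vartheta),\ \tilde B(\vartheta)]<d.$$

Set $\zeta(\vartheta)=0$ if there is no such $z$. Define

$$\rho_{\rm per}=\sup_{\ell\ge1}\ \max_{\vartheta\in\Theta^\ell}\ \zeta(\vartheta)^{1/\ell}.$$

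This is the worst rate forced on a controller that faces a periodic schedule known in advance.

**Theorem 4.** *For finite $\Theta$, the following are equivalent.*

1. *$\rho_{\rm per}<1$.*
2. *For some $\kappa$ and $\rho<1$, every schedule is $(\kappa,\rho)$-stabilizable.*
3. *Some randomized controller that observes only the state is ISS in probability on all schedules.*
4. *For every $R>0$, some deterministic controller with a forecast of rate $R$ is ISS on all schedules.*

*When they hold, the infimum of the achievable exponential rates in each of 2–4 is $\rho_{\rm per}$.*

The proof is in Appendix C.

### 4.5 Estimation Error

The true matrices need only be close to the model. This covers, for example, finitely many operating modes with small continuous fluctuations.

**Corollary 1.** *In Theorems 1 and 2 there is $\eta>0$ with the following property. The bounds remain valid, with a larger $C$, when the true matrices at each time $t$ are within $\eta$ of $A(\theta_t)$ and $B(\theta_t)$, where $(\theta_t)$ is a $(\kappa,\rho)$-stabilizable schedule.*

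## 5 Conclusion

We have identified the parameter sets for which stabilization requires information about the future. With finitely many modes, stability in probability requires none, and worst-case stability requires an arbitrarily small bit rate.

These results establish what is possible; they do not give a practical design. The levels of GF-MPC grow very quickly, so $C$ is large and $s$ and $\eta$ are small. Example 1 shows that heavy tails are unavoidable. Finding the best moment exponent for a given system, and the tradeoff between forecast rate and quadratic cost, remain open.

## References

- T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.
- B. D. O. Anderson, J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM J. Control Optim.*, 1981.
- M. A. Berger, Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.
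- R. Essick, J.-W. Lee, G. E. Dullerud. Control of linear switched systems with receding horizon modal information. *IEEE Trans. Automat. Control*, 2014.
- G. C. Evans. Potentials and positively infinite singularities of harmonic functions. *Monatsh. Math. Phys.*, 1936.
- P. Gradu, E. Hazan, E. Minasyan. Adaptive regret for control of time-varying dynamics. arXiv:2007.04393, 2020.
- R. M. Jungers, A. Kundu, W. P. M. H. Heemels. Observability and controllability analysis of linear systems subject to data losses. *IEEE Trans. Automat. Control*, 2018.
- R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.
- J.-W. Lee, G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica*, 2006.
- Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*, 2021.
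- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
- J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.
- G. N. Nair, R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.
- F. Picchiotti, T. Alves Lima, A. Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455, 2026.
- G. Qu, Y. Shi, S. Lale, A. Anandkumar, A. Wierman. Stable online control of linear time-varying systems. *L4DC*, 2021. arXiv:2104.14134.
- G. Ranade, A. Sahai. Control capacity. *IEEE Trans. Inform. Theory*, 2019.
- J. Yu, V. Gupta, A. Wierman. Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878, 2023.

## Appendix A. Proofs of Theorems 1 and 2

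We first fix the parameters. We then bound the state over one block, choose the guesses, and combine the blocks of an epoch.

### A.1 Parameters

Set

$$\varepsilon=\tfrac15\log(\lambda/\rho),\qquad c=\log(2a/\rho),\qquad J=\lceil2cd/\varepsilon\rceil .$$

Note that $\varepsilon\le c$. Start from $\ell_1=1$ and $\delta_1=1$. Given $(\ell,\delta)=(\ell_j,\delta_j)$, make the following choices in order. We omit the index $j$.

**(P1)** Let $G=a^\ell/\delta$. Since $\tilde A$ and $\tilde B$ are bounded and Lipschitz on $\Theta^\ell$, there is $\Lambda$ such that, whenever $\|u\|\le G\|x\|$,

$$\|F(\vartheta,x,u)\|\le\Lambda\|x\|,\qquad\|F(\vartheta,x,u)-F(\vartheta',x,u)\|\le\tfrac\Lambda2\|\vartheta-\vartheta'\|\,\|x\|.\tag{1}$$

**(P2)** Choose an integer $h\ge\ell$ with $2^h\ge\max(\Lambda,2\kappa)$. For Theorem 2, also require $h\ge6/R$. Put $D=e^{ch}$. Then $\Lambda a^h\le\rho^hD$ and $D+2\kappa\le D^2$.

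Call a round good if it ends at a time that is good for its level. In round $i$ of a block, let $\vartheta_i$ be the true parameters of the last $\ell$ steps, and let $\hat\vartheta_i$ be the guess. Define

$$\xi_i=\begin{cases}D\min(1,\|\vartheta_i-\hat\vartheta_i\|)&\text{if round }i\text{ is good},\\ D&\text{otherwise},\end{cases}\qquad Y_0=1,\quad Y_i=\xi_iY_{i-1}+2\kappa .$$

Then $1\le Y_i\le D^{2i}$.

**(P3)** Choose a rule for the guesses and a number of rounds $N$ such that, with $L=Nh$,

$$\mathbb E\log Y_N\le\varepsilon L+2ch\,N_{\rm bad}.\tag{2}$$

Here $N_{\rm bad}$ is the number of bad rounds in the block. Lemmas 3 and 4 give such rules for all true windows and *every* fixed labeling of the rounds as good or bad. This choice therefore does not depend on the next level.

**(P4)** Set $\ell_{j+1}=L$, and choose $\delta_{j+1}\le\delta$ as in Lemma 2.

Finally, take an epoch length $n\ge2cL_J/\varepsilon$. For Theorem 2, also require $\lceil\log_2(Jh_J)\rceil\le Rn/2$.

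### A.2 One Block

**Lemma 2.** *If $\delta_{j+1}$ is small enough, then every level-$j$ block $[t_0,t_0+L)$ of a $(\kappa,\rho)$-stabilizable schedule satisfies*

$$\|x_{t_0+L}\|\le\rho^LY_N\|x_{t_0}\|+C\omega,\qquad\omega:=\sum_{t_0\le t<t_0+L}\|w_t\|,$$

*for all guesses and disturbances.*

*Proof.* Each plan has norm at most $G$ times that of the observed state. Hence the stacked inputs of the block have norm at most $\Gamma(\|x_{t_0}\|+\omega)$, where $\Gamma$ depends only on $a$, $G$ and $L$. Choose $\delta'=\delta_{j+1}\in(0,\delta]$ such that

$$\delta'\,(1+La^L/\delta)\,(\Gamma+L\kappa^2)\le\rho^L.\tag{3}$$

Consider a good round ending at time $\tau$, with true window $\vartheta$. Let $B_-=\tilde B(\vartheta)$, and let $B_+$ be $\tilde B$ on $[\max(0,\tau-L),\tau)$. The columns of $B_-$ are among those of $B_+$, and $\|B_+\|\le La^L$.

*Step 1: the two windows reach almost the same subspace.* Let $P$ project orthogonally onto the left singular vectors of $B_-$ with singular values at least $\delta$. Define $P'$ in the same way from $B_+$ and $\delta'$. Then

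$$\|(I-P')B_-\|\le\|(I-P')B_+\|\le\delta'.$$

Every unit vector in the range of $P$ equals $B_-u$ for some $\|u\|\le1/\delta$. Therefore $\|(I-P')P\|\le\delta'/\delta$.

Since $\tau$ is good, $P$ and $P'$ have equal rank. Hence $\|(I-P)P'\|=\|(I-P')P\|$, as both equal the sine of the largest principal angle between the ranges. Splitting $B_+=(I-P')B_++P'B_+$ gives

$$\|(I-P)B_+\|\le\delta'(1+La^L/\delta).\tag{4}$$

*Step 2: earlier errors can be cancelled.* Let $x=x_{\tau-\ell}$ and $y=\tilde A(\vartheta)x$. Thus $y$ is the state that would be reached at time $\tau$ if inputs and disturbances vanished from time $\tau-\ell$ on.

Let $x^*_t$ be the noiseless trajectory from $x_{t_0}$ under the hindsight gains. Then $\|x^*_\tau\|\le\kappa\rho^{\tau-t_0}\|x_{t_0}\|$, and its stacked inputs have norm at most $L\kappa^2\|x_{t_0}\|$. The two trajectories start at the same point, and $[t_0,\tau)$ lies in the window of $B_+$. Hence

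$$y=x^*_\tau+B_+u'+w',\qquad\|u'\|\le(\Gamma+L\kappa^2)(\|x_{t_0}\|+\omega),\qquad\|w'\|\le a^L\omega .$$

By (3), (4) and $\rho^L\le\kappa\rho^{\tau-t_0}$,

$$\|(I-P)y\|\le2\kappa\rho^{\tau-t_0}\|x_{t_0}\|+C\omega.\tag{5}$$

There is $u^\circ$ with $B_-u^\circ=-Py$ and $\|u^\circ\|\le\|y\|/\delta\le G\|x\|$. This input is feasible in Algorithm 1, and $F(\vartheta,x,u^\circ)=(I-P)y$.

*Step 3: the effect of the guess.* Let $\hat u$ be the input actually played. It is optimal for $\hat\vartheta$, so two applications of (1) give

$$\|F(\vartheta,x,\hat u)\|\le\|F(\vartheta,x,u^\circ)\|+\Lambda\|\vartheta-\hat\vartheta\|\,\|x\|.$$

In every round, good or bad, we also have

$$\|F(\vartheta,x,\hat u)\|\le\Lambda\|x\|,\qquad\|x\|\le a^h\|x_{\tau-h}\|+C\omega,\qquad\|x_\tau\|\le\|F(\vartheta,x,\hat u)\|+C\omega.$$

Combine these with (5) and $\Lambda a^h\le\rho^hD$. For every round $i$, we obtain

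$$\|x_{t_0+ih}\|\le\rho^h\xi_i\|x_{t_0+(i-1)h}\|+2\kappa\rho^{ih}\|x_{t_0}\|+C\omega .$$

Induction on $i$, using $\xi_i\le D$ for the disturbance terms, proves the lemma. ∎

### A.3 Choosing the Guesses

**Lemma 3.** *If $X=\Theta^\ell$ has zero logarithmic capacity, there are a distribution $\pi$ and an integer $N$ such that independent guesses from $\pi$ satisfy (2).*

*Proof.* Let $k_T(x,y)=\min\{T,\log^+(1/\|x-y\|)\}$ and $I_T(\mu)=\iint k_T\,d\mu\,d\mu$. The kernel is continuous, so $I_T$ has a minimizer $\pi_T$ among probability measures on $X$. Differentiating in the direction of a point mass at $x$ gives

$$\int k_T(x,y)\,d\pi_T(y)\ge I_T(\pi_T)\qquad\text{for all }x\in X.\tag{6}$$

We claim that the nondecreasing quantity $I_T(\pi_T)$ tends to infinity. Suppose it is bounded by $C$, and let $\mu$ be a weak limit point of $\pi_T$ as $T\to\infty$. Since $k_{T_0}\le k_T$ for $T\ge T_0$, we get $I_{T_0}(\mu)\le C$ for every $T_0$. By monotone convergence, $\mu$ has finite logarithmic energy, which is a contradiction.

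Fix $T$ with $I_T(\pi_T)\ge1+\log D$, and take $\pi=\pi_T$. In a good round,

$$\log\xi_i\le\log D-k_T(\vartheta_i,\hat\vartheta_i).$$

The right side ranges over an interval of length $T$, and by (6) its mean is at most $-1$. For $s_0=\min(1,8/T^2)$, Hoeffding's lemma gives

$$\mathbb E\,\xi_i^{s_0}\le e^{-s_0+s_0^2T^2/8}\le1.$$

In a bad round, $\xi_i^{s_0}=D^{s_0}$. Since $s_0\le1$ and the guesses are independent,

$$\mathbb EY_i^{s_0}\le\mathbb E\xi_i^{s_0}\,\mathbb EY_{i-1}^{s_0}+(2\kappa)^{s_0}.$$

Thus $\mathbb EY_N^{s_0}\le(N+1)(2\kappa)^{s_0}D^{s_0N_{\rm bad}}$. By Jensen's inequality,

$$\mathbb E\log Y_N\le s_0^{-1}\log(N+1)+\log(2\kappa)+ch\,N_{\rm bad}.$$

This implies (2) for large $N$. ∎

**Lemma 4.** *If $\Theta^\ell$ has Hausdorff dimension zero, there are an integer $N$ and a deterministic rule satisfying (2) in which the forecaster sends at most $3N$ bits per block.*

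*Proof.* Let $\alpha=1/\log_2(D^2)$. By the dimension assumption and compactness, $\Theta^\ell$ has a finite cover by balls centered in $\Theta^\ell$, with radii $0<r_q\le D^{-2}$ and $\sum_qr_q^\alpha\le1$. By Kraft's inequality, the balls have a prefix code with lengths at most $1+\alpha\log_2(1/r_q)$. Let $r_*=\min_qr_q$.

The forecaster keeps a number $W_i$, starting from $W_0=1$.

- If round $i$ is good and $W_{i-1}\ge1/r_*$, it sends the bit 1 and the codeword of a ball $q$ containing $\vartheta_i$. The guess is the center of that ball, and $W_i=D^2r_qW_{i-1}$.
- Otherwise it sends the bit 0. The guess is a fixed default, and $W_i=D^2W_{i-1}$.

In the first case $r_qW_{i-1}\ge1$. Since $D+2\kappa\le D^2$, induction gives $1\le Y_i\le W_i$.

In a good round, $W_i\le\max(W_{i-1},D^2/r_*)$. Hence

$$\log Y_N\le\log(D^2/r_*)+2ch\,N_{\rm bad},$$

which implies (2) for large $N$.

Finally, $W_N\ge1$ shows that the product of the radii used is at least $D^{-2N}$. The number of bits is therefore at most $2N+\alpha N\log_2(D^2)=3N$. ∎

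### A.4 One Epoch

For epoch $e$, let $\omega_e$ be the sum of its disturbance norms, and put

$$Z_e=2cL_J+\sum_{\text{blocks of epoch }e}\log Y_N .$$

At most $2L_J$ steps of an epoch lie outside its blocks. Apart from the disturbance, each such step multiplies the state norm by at most $a\le\rho\exp(c)$. Lemma 2 therefore gives, for all draws and disturbances,

$$\|x_{(e+1)n}\|\le\rho^n\exp(Z_e)\,\|x_{en}\|+C\omega_e.\tag{7}$$

Also $0\le Z_e\le3cn$, because $Y_N\le\exp(2cL)$ and $2cL_J\le\varepsilon n$.

Given the level $j$, the random offset makes each time the end of a round with probability at most $1/h_j$. So the conditional expectation of $h_j$ times the number of bad rounds is at most the number of times in the epoch that are bad for $j$. By Lemma 1, the average of this count over $j$ is at most $dn/J$. Using (2),

$$\mathbb EZ_e\le2cL_J+\varepsilon n+2cdn/J\le3\varepsilon n.\tag{8}$$

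The gain limits also give, for $en\le t<(e+1)n$,

$$\|x_t\|+\|u_t\|\le C\Big(\|x_{en}\|+\sum_{en\le k<t}\|w_k\|\Big).\tag{9}$$

**Proof of Theorem 1.** Use the guesses of Lemma 3, and let $s=\min\{1,\varepsilon/(2c^2n)\}$. By Hoeffding's lemma and (8),

$$\mathbb E\exp(sZ_e)\le\exp\big(3s\varepsilon n+\tfrac98s^2c^2n^2\big)\le\exp(4s\varepsilon n).$$

The variable $Z_e$ depends only on the schedule and the draws in epoch $e$, so it is independent of $x_{en}$. Raising (7) to the power $s$ gives

$$\mathbb E\|x_{(e+1)n}\|^s\le\lambda^{sn}\,\mathbb E\|x_{en}\|^s+C\omega_e^s .$$

Iterating this inequality and applying (9) proves the moment bound. Markov's inequality gives ISS in probability. When $w=0$ and $\lambda'>\lambda$, it also shows that the probabilities $\mathbb P(\|x_t\|>\lambda'^{\,t})$ are summable. The Borel–Cantelli lemma gives the almost sure rate. ∎

**Proof of Theorem 2.** Use the rule of Lemma 4. For a given schedule, $Z_e$ is now a function of the level and offset alone. By (8), some choice gives $Z_e\le3\varepsilon n$. The forecaster can find it from the schedule up to the end of the epoch.

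At the start of the epoch, the forecaster sends this choice and the messages for all blocks. This takes at most $\lceil\log_2(Jh_J)\rceil+3n/h_j\le Rn$ bits. Inequality (7) becomes $\|x_{(e+1)n}\|\le\lambda^n\|x_{en}\|+C\omega_e$, and (9) completes the proof. ∎

**Proof of Corollary 1.** For $\eta\le1$, inequality (9) still holds with a larger constant. Treat the model error as an additional disturbance. Its total norm over the epoch is at most $C\eta(\|x_{en}\|+\omega_e)$. Since (7) holds for arbitrary disturbances, its multiplier becomes $\rho^n\exp(Z_e)+C\eta$.

As $Z_e\ge0$, this is at most $\rho^n\exp(Z_e+\varepsilon n)$ for small $\eta$. Both proofs allow this extra factor, because $\lambda=\rho\exp(5\varepsilon)$. ∎

## Appendix B. Proof of Theorem 3

We first find a linear function of the future parameters that is hard to guess. We then build a system that can be stabilized only by guessing it.

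**Lemma 5.** *Let $g(r)=\log^+(1/r)$, or $g(r)=r^{-\alpha}$ with $0<\alpha<1$. Suppose a probability measure $\mu$ on a compact set $X$ satisfies $\iint g(\|x-y\|)\,d\mu\,d\mu<\infty$. Then there are a vector $v$, a probability measure $\nu$ on $X$, and $U<\infty$ such that*

$$\int g(|v^\top\vartheta-b|)\,d\nu(\vartheta)\le U\qquad\text{for all }b\in\mathbb R.\tag{10}$$

*Proof.* For standard Gaussian $v$, the variable $v^\top z$ is distributed as $\|z\|$ times a standard normal. Hence $\mathbb E\,g(|v^\top z|)\le C(1+g(\|z\|))$. By Fubini's theorem, there is $v$ for which the image $\mu'$ of $\mu$ under $\vartheta\mapsto v^\top\vartheta$ has finite $g$-energy.

The function $\psi(b)=\int g(|\varphi-b|)\,d\mu'(\varphi)$ is lower semicontinuous and finite $\mu'$-almost everywhere. For large $U_0$, the set $E=\{b\in\operatorname{supp}\mu':\psi(b)\le U_0\}$ is therefore compact and has positive measure. Let $\nu$ be $\mu$ conditioned on $v^\top\vartheta\in E$.

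Given $b\in\mathbb R$, let $b'$ be a nearest point of $E$. For $\varphi\in E$ we have $|\varphi-b|\ge|\varphi-b'|/2$. The function $g$ is nonincreasing and satisfies $g(r/2)\le2g(r)+1$. So (10) holds with $U=2U_0/\mu'(E)+1$. ∎

In case (a), the lemma applies to some power of $\Theta$ with the logarithmic kernel. In case (b), it applies with a power kernel, by Frostman's lemma. Prepend $H$ fixed parameters with zero coefficients. This gives a measure $\nu$ on some $\Theta^\ell$ and a vector $v=(v_1,\dots,v_\ell)$ satisfying (10), such that the first $H$ parameters are constant under $\nu$.

**The system.** Take $d=2\ell+1$, with coordinates $z$, $y^1,\dots,y^\ell$ and $\bar y^1,\dots,\bar y^\ell$. For a constant $M$ chosen below, let

$$\begin{aligned}
y^1_{t+1}&=z_t,&\bar y^1_{t+1}&=u_t,\\
y^{i+1}_{t+1}&=y^i_t,&\bar y^{i+1}_{t+1}&=\bar y^i_t+(v_i^\top\theta_t)\,y^i_t\quad(i<\ell),\\
z_{t+1}&=M\big(\bar y^\ell_t+(v_\ell^\top\theta_t)\,y^\ell_t\big).
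\end{aligned}$$

Here $A$ is affine and $B$ is constant. Following the two shift registers gives

$$z_{t+\ell+1}=M(u_t+\varphi_tz_t),\qquad\varphi_t=\sum_{i=1}^\ell v_i^\top\theta_{t+i}.\tag{11}$$

The bounded feedback $u_t=-\varphi_tz_t$ brings any state to zero in $d$ steps. So all schedules are $(\kappa,\frac12)$-stabilizable for a common $\kappa$.

Starting from zero, the state at time $d$ has $z=Mu_\ell$ and $y^i=Mu_{\ell-i}$, while $\bar y^i$ equals $u_{d-i}$ plus a multiple of $y^i$. Thus $\tilde B$ is invertible on every window of length $d$. By compactness, $\tilde B\tilde B^\top\succeq\sigma I$ for some $\sigma>0$.

**The schedule.** Let $z_0=1$, with all other coordinates zero. Put $t_j=j(\ell+1)$. Fix each $\theta_{t_j}$ arbitrarily, and draw the windows $(\theta_{t_j+1},\dots,\theta_{t_j+\ell})$ independently from $\nu$.

At time $t_j$, the states and parameters known to the controller are independent of $\varphi_{t_j}$. By (10), $\varphi_{t_j}$ has no atoms. Hence, for a randomized controller or for a fixed forecast string, $z_{t_j}\ne0$ almost surely. Equation (11) then gives

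$$|z_{t_j}|=M^j\prod_{i<j}|\varphi_{t_i}-b_i|,\qquad b_i=-u_{t_i}/z_{t_i},$$

where $\varphi_{t_i}$ is independent of $b_i$ and of the earlier factors.

**Case (a).** Let $S_j=\sum_{i<j}\log^+(1/|\varphi_{t_i}-b_i|)$. By (10), $\mathbb ES_j\le jU$, so $S_j\le4jU$ with probability at least $3/4$. Choose $M=2^{\ell+1}e^{4U}$. Since $|z_{t_j}|\ge M^je^{-S_j}$, we get

$$\mathbb P(|z_{t_j}|\ge2^{t_j})\ge3/4.$$

Let $q_j$ be the same probability conditioned on the schedule. The reverse Fatou lemma gives $\mathbb E\limsup_jq_j\ge3/4$. So some fixed schedule has $q_j\ge1/2$ for infinitely many $j$.

**Case (b).** For each fixed forecast string, (10) gives $\mathbb E|z_{t_j}|^{-\alpha}\le(UM^{-\alpha})^j$. By time $t_j$ the controller has read one of at most $2^{Rt_j+C}$ prefixes. Markov's inequality and a union bound give

$$\mathbb P\big(\text{some forecast yields }|z_{t_j}|\le2^{t_j}\big)\le2^C\big(2^{(R+\alpha)(\ell+1)}UM^{-\alpha}\big)^j .$$

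Choose $M$ so that the base on the right is at most $1/2$. By the Borel–Cantelli lemma, for almost every schedule and all large $j$, every forecast yields $|z_{t_j}|>2^{t_j}$. ∎

## Appendix C. Proof of Theorem 4

We write windows as words, listing the modes from latest to earliest. For a word $v$, let $V_v=\ker\tilde B(v)^\top$, and let $f_v$ be the restriction of $\tilde A(v)^\top$ to $V_v$. For the empty word, $f_v$ is the identity on $\mathbb R^d$. Since $\tilde B(uv)=[\tilde B(u),\ \tilde A(u)\tilde B(v)]$,

$$V_{uv}=\{y\in V_u:f_uy\in V_v\},\qquad f_{uv}=f_v\circ f_u .$$

The space $V_v$ is the orthogonal complement of the range of $\tilde B(v)$. Therefore

$$\|f_v\|=\max_{\|x\|=1}\ \min_{\bar u}\ \|F(v,x,\bar u)\|.\tag{12}$$

A number fails the Hautus test for $v$ exactly when it is an eigenvalue of $f_v$ with an eigenvector in the complexification of $V_v$.

Let $\beta_n=\max_{|v|=n}\|f_v\|$. Cutting the repeated word $v^n$ into words of length $n$ gives $\zeta(v)^n\le\|f_{v^n}\|\le\beta_n^{|v|}$. Hence

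$$\beta_n\ge\rho_{\rm per}^{\,n}.\tag{13}$$

For the matching upper bound we use the theorem of Berger and Wang (1992) in the following form. If $\mathcal T$ is a bounded set of matrices whose finite products all have spectral radius at most 1, then for each $\gamma>1$ there is $C$ such that all products of $q$ factors have norm at most $C\gamma^q$.

**Lemma 6.** *For every $\rho>\rho_{\rm per}$ there is $C$ such that $\beta_n\le C\rho^n$ for all $n$.*

*Proof.* Define the rank of a word $v$ as $\dim f_v(V_v)$. We use two facts.

- Every contiguous subword of $v$ has rank at least that of $v$.
- If $uv$ and $u$ have equal rank, then $f_u(V_u)\subseteq V_v$. Indeed, the rank of $uv$ is at most $\dim(f_u(V_u)\cap V_v)$.

We prove the following by downward induction on $r$: for every $\rho>\rho_{\rm per}$ there is $C$ such that $\|f_v\|\le C\rho^{|v|}$ whenever $v$ is empty or has rank at least $r$. The case $r=d+1$ is trivial. The case $r=1$ proves the lemma, since words of rank zero have $f_v=0$.

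Assume the claim for $r+1$. Choose $\rho_{\rm per}<\rho_1<\rho_2<\rho$, and put $g_v=\rho_2^{-|v|}f_v$. Let $v$ have rank exactly $r$. Cut it greedily as $v=u_1\cdots u_ku'$, where each *piece* $u_i$ is the shortest nonempty prefix of the remaining word that has rank $r$. The remainder $u'$ is empty or has rank greater than $r$.

Removing the last letter of a piece leaves a word covered by the induction hypothesis. So there is $C_1\ge1$ such that each piece, and $u'$, satisfies

$$\|g_u\|\le C_1(\rho_1/\rho_2)^{|u|}.$$

Fix $\ell$ such that the right side is at most 1 for $|u|\ge\ell$. Call a word *short* if its length is less than $\ell$. There are finitely many short words. Let $E$ be the orthogonal direct sum of their spaces $V_u$.

Consider all triples of short words $u,\tilde u$ and a nonempty word $b$ such that

$$V_u\subseteq V_b,\qquad g_b(V_u)\subseteq V_{\tilde u},\qquad\|g_b\|\le C_1.$$

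Each triple defines an operator on $E$. It acts as $g_b$ from summand $u$ to summand $\tilde u$, and vanishes on the other summands. These operators form a bounded set $\mathcal T$ that does not depend on $v$.

A nonzero product from $\mathcal T$ maps a single summand into a single summand, as a restriction of some $g_b$. If the two summands differ, the product is nilpotent. If they coincide, its eigenvalues have modulus at most $\zeta(b)/\rho_2^{|b|}\le1$. By the Berger–Wang theorem, products of $q$ factors have norm at most $C_2(\rho/\rho_2)^q$ for some $C_2\ge1$.

Now return to $v$. Each word $u_iu_{i+1}$ has rank $r$, so $g_{u_i}(V_{u_i})\subseteq V_{u_{i+1}}$. Group each short piece with the long pieces that follow it. Every group except the last defines an element of $\mathcal T$. The long pieces before the first group contribute a factor of at most 1. The last group and $u'$ contribute at most $C_1$ each. Hence

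$$\|g_v\|\le C_1^2C_2(\rho/\rho_2)^{|v|},$$

which completes the induction. ∎

**Proof of Theorem 4.** Suppose $\rho_{\rm per}<\rho<1$. Applying Lemma 6 with a slightly smaller rate gives $H$ with $\beta_H\le\rho^H$. Divide time into intervals of length $H$. At each step, apply the first input of the least-norm plan that minimizes the state norm at the end of the current interval.

This is a linear feedback, and it uses only finitely many gains. By the principle of optimality and (12), each full interval contracts the state by at least the factor $\rho^H$. So every schedule is $(\kappa,\rho)$-stabilizable for a common $\kappa$, and statement 1 implies statement 2. Finite sets are thin and null, so Theorems 1 and 2 show that statement 2 implies statements 3 and 4. This also shows that every rate in $(\rho_{\rm per},1)$ is achievable.

Conversely, by (12) and (13), for each $n$ there are a schedule and a unit initial state for which $\|x_n\|\ge\rho_{\rm per}^{\,n}$ under *every* input sequence. No controller can therefore guarantee a rate below $\rho_{\rm per}$. If $\rho_{\rm per}\ge1$, statements 2, 3 and 4 all fail. ∎
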